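# A Minimax Theory for Loss-Oriented Imbalanced Learning via Effective Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-weighting and logit adjustment are the standard ways to adapt a loss to imbalanced data. Existing theory shows that many such losses are consistent and bounds their generalization gaps. It does not say which loss is best, or whether another algorithm could do better. We answer both questions for smooth, identifiable multiclass models, in the large-sample regime where approximation and estimation errors compete. For a single prediction, the loss with weights $1/(N_y+m)$ and offsets $\log\frac{N_y}{N_y+m}$ is within a factor $5/4$ of the best learning algorithm. Here $m$ depends only on the approximation error and the number of classes. For the whole balanced risk, we determine the minimax regret within a factor $5/2$. It is attained by a deferred re-weighting scheme that gives each parameter direction its own $m$. These constants hold for every number of classes, dimension and imbalance ratio. Finally, several training stages are necessary: with $d$ parameters, the best single convex loss loses a factor $\Theta(\sqrt d)$ in the worst case, whereas two stages lose only $O(d^{1/4})$.

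## 1 Introduction

Classifiers are often trained on data in which a few classes supply most of the samples, and then judged by their average performance over all classes. Loss-oriented methods address this mismatch by changing only the training objective. Many are instances of the Vector-Scaling (VS) loss [5],

$$L_{\rm VS}(f(x),y)=\alpha_y\,L_{\rm CE}(\boldsymbol\beta\odot f(x)+\boldsymbol\Delta,\,y),\tag{1}$$

where $L_{\rm CE}$ is the cross-entropy, $\alpha_y$ is a class weight, and $\beta_y,\Delta_y$ scale and shift the logits.

Wang et al. [1] ask **how these terms should be chosen** and **why re-weighting should be deferred to a later stage**. Their answers rest on Fisher consistency and a generalization bound. Neither tool can identify an optimal method. Infinitely many losses are consistent, and a smaller upper bound need not mean a smaller risk. Tab. 1 shows that other analyses also compare a method only with a restricted set of alternatives.

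**Table 1.** Analyses of loss-oriented imbalanced learning.

| Reference | Type of result | Benchmark |
|---|---|---|
| [1], [3] | generalization bounds | other upper bounds |
| [2], [7] | consistency | population optimum |
| [5], [8], [9] | errors on Gaussian mixtures | a given family of losses |
| [13], [14] | effect of misspecification | two estimators |
| This paper | local minimax risk | all learners of the model |

We treat both questions as a minimax problem. The deciding quantity is the approximation error of the model. If it is zero, logit adjustment uses the majority samples efficiently. If it is positive, these samples also pull the model away from the balanced optimum. The best compromise lets a class with $N_y$ samples count for only $N_ym/(N_y+m)$ of them.

The contributions are as follows.

- **An optimal loss.** With $C$ classes and approximation error at most $A$, take $m=1/(2CA)$ and
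$$\alpha_y\propto\frac1{N_y+m},\qquad \beta_y=1,\qquad \Delta_y=\log\frac{N_y}{N_y+m}.$$
This one loss is within $5/4$ of minimax for every scalar prediction (Thm. 1).
- **The minimax balanced risk.** One scalar equation determines the minimax regret within a factor $5/2$. A multi-stage algorithm built from the same losses attains it (Thm. 2). This is the main result.
- **The need for several stages.** On some problems, every single convex loss is suboptimal by a factor of order $\sqrt d$ (Thm. 3). This order is exact, and two stages reduce it to $O(d^{1/4})$ (Thm. 4).

## 2 Related Work

### 2.1 Imbalanced Learning

Menon et al. [2] show that (1) is Fisher consistent when $\alpha_y=\delta_y/\pi_y$, $\beta_y=1$ and $\Delta_y=\log\delta_y$, where $\pi$ is the class prior and $\delta$ is any positive vector. Our losses belong to this family, and we determine which $\delta$ to use. The name "effective number" and the idea of a saturating class size are due to Cui et al. [4], who use its inverse as a weight, without offsets.

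Deferred Re-Weighting (DRW) [3] and decoupled training [6] change the objective during training. Their benefit is interpreted in [1] through an upper bound, and the training dynamics of re-weighting are studied in [10]. Cortes et al. [7] give $\mathcal H$-consistency bounds for weighted and logit-adjusted losses. The works [5], [8], [9] treat high-dimensional Gaussian mixtures, a regime complementary to ours.

### 2.2 Model Misspecification

In case-control studies, logit adjustment is the classical intercept correction, which is efficient when the model is correct [11], [12]. Scott and Wild [13] and Lumley [14] show that slight misspecification can cancel its advantage over weighting. Lumley's setting is the closest to ours, but he compares the two estimators without finding an optimal one. Shimodaira [15] interpolates between weighted and unweighted likelihoods under covariate shift. The factor $m/(N+m)$ also appears in the coarsened posteriors of [20].

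Estimation under local misspecification is developed in [17]–[19]. For scalar targets, near-optimality of linear estimators goes back to Donoho [16]. Thm. 1 follows this line of work, and its new content is that the optimal linear estimator minimizes an explicit VS loss.

For vector targets in Gaussian models with elliptical constraints, Pathak et al. [22] characterize the minimax risk up to constants by a matrix optimization problem. We obtain an explicit solution, realize it by training with VS losses, and prove that one loss cannot suffice. Our lower bound uses the hyperrectangle method of [21]. The orthogonality argument in Lem. 3 is the classical one for symmetric matrix pencils.

## 3 Preliminary

Let $D=(D_1,\dots,D_C)$ be the class-conditional distributions. The training set contains $N_y=N\pi_y$ independent samples from each $D_y$, with empirical distribution $\hat D_y$. The prior $\pi$ is fixed and positive, the imbalance ratio is $\rho=\max\pi_y/\min\pi_y$, and $N\to\infty$.

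For a model $f_\theta:\mathcal X\to\mathbb R^C$ with $\theta\in\Theta\subset\mathbb R^d$, the balanced risk is

$$\mathcal R_D(\theta)=\frac1C\sum_y\mathbb E_{x\sim D_y}L_{\rm CE}(f_\theta(x),y).$$

Let $\theta_D$ minimize it. The *approximation error* $A(D)$ is $\mathcal R_D(\theta_D)$ minus the infimum of the balanced risk over all score functions. We work near a reference problem $P=(P_1,\dots,P_C)$.

**Assumption 1 (Regular model).**

1. $\Theta$ is compact. On a neighborhood of $\Theta$, $f_\theta(x)$ and its first three derivatives in $\theta$ are bounded uniformly in $x$.
2. $A(P)=0$, the minimizer $\theta_P$ is unique and interior, and $H:=C\nabla^2\mathcal R_P(\theta_P)\succ0$.
3. The measures $P_1,\dots,P_C$ are linearly independent.
4. Each class has a trainable bias. That is, there is $b_y\in\mathbb R^d$ along which the derivative of $f_\theta(x)$ is always the $y$-th unit vector, up to a multiple of $(1,\dots,1)$.

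The true distribution need not be fitted exactly. Fix $\varepsilon>0$. A sequence $D^N$ is *admissible* if $D^N\to P$ in total variation and

$$\limsup_N\,2CN\,A(D^N)\le\varepsilon^2 .$$

The scale $1/N$ is the one at which approximation and estimation errors compete. The form of the misspecification is unrestricted. Write $\theta_N=\theta_{D^N}$.

A *learner* is any sequence of possibly randomized maps from training sets to $\Theta$. It may know $P$ and $\varepsilon$.

**Definition 1 (Worst-case risk).** For a matrix $M\in\mathbb R^{k\times d}$ of rank $k$,

$$\mathcal E_M(\hat\theta)=\sup_{\text{admissible }D^N}\ \lim_{\Lambda\to\infty}\limsup_N\ \mathbb E\min\{\Lambda,\ N|M(\hat\theta-\theta_N)|^2\}.$$

The truncation at $\Lambda$ is the usual device of local asymptotic theory. Two choices of $M$ matter most.

- For $k=1$, $\mathcal E_M$ is the error of one prediction. For example, $M$ can be the gradient of the log-odds of two classes at a test input.
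- For $M=H^{1/2}$, $\mathcal E_M$ is the *balanced regret*. The quadratic form can then be replaced by $2CN[\mathcal R_{D^N}(\hat\theta)-\mathcal R_{D^N}(\theta_N)]$ without changing its value (App. A.2).

They lead to two research questions.

- **(RQ1)** Which loss is optimal for one prediction?
- **(RQ2)** What is the smallest balanced regret, and can a single loss attain it?

## 4 Analysis of a Single Loss

Sec. 4.1 defines the losses, Sec. 4.2 computes their bias and variance, and Sec. 4.3 answers (RQ1).

### 4.1 The Effective-Number Loss

For $t\ge0$, let $w_y=\pi_y/(\pi_y+t)$. The *effective-number loss* $L_t$ is (1) with

$$\alpha_y=\frac1{\pi_y+t},\qquad\beta_y=1,\qquad\Delta_y=\log w_y.\tag{2}$$

Let $\hat\theta_t$ minimize its empirical risk. With $m=Nt$, this is the consistent loss of [2] with $\delta_y\propto N_ym/(N_y+m)$. The case $t=0$ is inverse-frequency re-weighting. After rescaling, the limit $t\to\infty$ is logit adjustment.

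### 4.2 A Bias–Variance Identity

Let $q_y(x)=\operatorname{softmax}(f_{\theta_P}(x))_y$ and $\phi(x,y)=\nabla_\theta f_{\theta_P}(x)_y$. Since $A(P)=0$, $q_y$ is the density of $P_y$ with respect to $\sum_{y'}P_{y'}$. Write $\mathbb E_y$ for expectation with $x\sim P_y$ and label $y$. The score and Hessian associated with $L_t$ are

$$s_t=w_y(\phi-\bar\phi_t),\qquad J_t=\sum_yw_y\mathbb E_y(\phi-\bar\phi_t)(\phi-\bar\phi_t)^\top,\qquad\text{where }\ \bar\phi_t(x)=\frac{\sum_yw_yq_y\phi(x,y)}{\sum_yw_yq_y}.$$

We have $J_0=H$ and $J_t\succeq(\min_yw_y)H$.

Let $\langle g,h\rangle=\sum_y\mathbb E_y[gh]$. Let $\mathcal U$ be the space of bounded functions $\psi$ with $\sum_yq_y(x)\psi(x,y)=0$. It contains the coordinates of every $s_t$. For $\psi,\psi'\in\mathcal U$, define

$$\ell(\psi)=\langle\psi,\phi\rangle=\langle\psi,s_0\rangle\in\mathbb R^d,\qquad r(\psi)=\psi-\ell(\psi)^\top H^{-1}s_0,$$

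$$B(\psi,\psi')=\langle r(\psi),r(\psi')\rangle,\qquad V(\psi,\psi')=\sum_y\frac{\operatorname{Cov}_y(\psi,\psi')}{\pi_y}.$$

For a function or a vector of functions $\Psi$, the Gram matrices of these forms are denoted by $B(\Psi)$ and $V(\Psi)$. Finally, put

$$\psi_{t,\xi}=\xi^\top J_t^{-1}s_t,\qquad G_t=J_t^{-1}-H^{-1}-t\sum_y\frac{b_yb_y^\top}{\pi_y},\qquad\Gamma_t=MG_tM^\top.\tag{3}$$

**Lemma 1 (Bias–variance identity).** For $t\ge0$ and $\xi\in\mathbb R^d$, we have $\ell(\psi_{t,\xi})=\xi$ and

$$B(\psi_{t,\xi},\psi)+tV(\psi_{t,\xi},\psi)=\xi^\top G_t\,\ell(\psi)\qquad\text{for all }\psi\in\mathcal U.\tag{4}$$

Consequently, $\psi_{t,\xi}$ attains the minimum in

$$\xi^\top G_t\xi=\min\{B(\psi)+tV(\psi):\ \psi\in\mathcal U,\ \ell(\psi)=\xi\}.\tag{5}$$

The next lemma shows that $B$ measures bias and $V$ measures variance. Let $s_t^N$ be $s_t$ with $q$ and $\phi$ evaluated at $\theta_N$, and set $U_N(t)=\sqrt N\sum_y\mathbb E_{\hat D_y}s^N_t(x,y)$.

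**Lemma 2 (Expansion).** The following hold along every admissible sequence.

(a) Uniformly for $t$ in a bounded interval, $\sqrt N(\hat\theta_t-\theta_N)=J_t^{-1}U_N(t)+o_P(1)$. On that interval, the supremum and the $\frac12$-Hölder constant of $U_N$ are $O_P(1)$.

(b) Let $\Psi=\sum_iK_is_{t_i}$ be a finite sum with fixed matrices $K_i$, and let $U_N[\Psi]=\sum_iK_iU_N(t_i)$. Then

$$\limsup_N\mathbb E|U_N[\Psi]|^2\le\operatorname{tr}V(\Psi)+\varepsilon^2\|B(\Psi)\|_{\rm op}.\tag{6}$$

### 4.3 Optimality for One Prediction

When $k=1$ and $t=1/\varepsilon^2$, the right side of (6) is proportional to the objective in (5). This gives the following result, proved with the two lemmas in App. A.

**Theorem 1 (Optimal loss).** Under Asm. 1, let $t=1/\varepsilon^2$. For every $M$ with $k=1$,

$$\mathcal E_M(\hat\theta_t)=\varepsilon^2\Gamma_t\le\frac54\inf_{\hat\theta}\mathcal E_M(\hat\theta),$$

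where the infimum is over all learners. No loss in the consistent family of [2] has a smaller risk than $L_t$.

If $A=\varepsilon^2/(2CN)$ denotes the bound on the approximation error, then $m=Nt=1/(2CA)$. The loss has no other dependence on the architecture, the distribution or the prediction of interest.

## 5 Minimax Analysis

The balanced regret involves $d$ directions at once. In (6), their variances add up, while they share one budget of misspecification. Sec. 5.1 finds how to divide this budget, and Sec. 5.2 shows that a single loss cannot divide it well. The proofs are in App. B.

### 5.1 The Minimax Risk

**Lemma 3 (Critical directions).**

(a) Each ordered eigenvalue of $\Gamma_t$ increases continuously and strictly from $0$ to $\infty$. Let $t_j(\kappa)$ be the value of $t$ at which the $j$-th eigenvalue equals $\kappa$. Exactly one $\kappa>0$ satisfies

$$\sum_{j=1}^k\frac1{t_j(\kappa)}=\varepsilon^2.\tag{7}$$

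(b) For this $\kappa$ and $t_j=t_j(\kappa)$, there are vectors $e_j\in\ker(\Gamma_{t_j}-\kappa I)$ such that the functions $\psi_j=\psi_{t_j,M^\top e_j}$ are $V$-orthonormal. With $E=(e_1,\dots,e_k)$, $T=\operatorname{diag}(t_j)$ and $R=(B(\psi_i,\psi_j))_{ij}$,

$$\kappa E^\top E=R+T.\tag{8}$$

In particular, $E$ is invertible.

We call $(t_j,e_j)_{j\le k}$ a *frame* and define

$$\Phi=\kappa\,\varepsilon^2 .$$

**Theorem 2 (Minimax risk of imbalanced learning).** Under Asm. 1, for every $\varepsilon>0$ and every $M$,

$$\frac45\,\Phi\ \le\ \inf_{\hat\theta}\mathcal E_M(\hat\theta)\ \le\ \mathcal E_M(\hat\theta_{\rm DDRW})\ \le\ 2\,\Phi .$$

Here $\hat\theta_{\rm DDRW}$ is the output of Alg. 1 in Sec. 6, which uses only the losses (2) and does not know $P$.

**Remark 1.** For $M=H^{1/2}$, the minimax regret lies between $\frac45\kappa A$ and $2\kappa A$ in the original units. With $m_j=Nt_j$, Eq. (7) reads $\sum_j1/m_j=2CA$. Thm. 1 is the case in which one direction receives the whole budget.

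**Remark 2.** $\Phi$ is nondecreasing in $\varepsilon$. It tends to the total variance of logit adjustment as $\varepsilon\to0$, and to that of re-weighting as $\varepsilon\to\infty$. If Alg. 1 is run with $c\,\varepsilon^2$ in place of $\varepsilon^2$, its risk is at most $(1+\max\{c,1/c\})\Phi$.

### 5.2 The Price of a Single Stage

A *single-stage learner* minimizes $\sum_iL(f_\theta(x_i),y_i)+\sum_j\Omega_j(\theta_j)$ over $\Theta$, breaking ties by minimum norm. Here $L$ is any real-valued loss that is convex in the logits, and the $\Omega_j$ are real-valued convex penalties. They may depend on $N$, $P$, $\pi$ and $\varepsilon$, but are fixed before sampling. This covers every VS loss, the LDAM loss [3] and hinge losses, with any weight decay.

**Theorem 3 (No single loss is optimal).** For every integer $K\ge2$, there is a binary problem satisfying Asm. 1, with a model affine in $\theta$, $d=K^2+2$ and $\rho=3K^4-1$, and a value of $\varepsilon$ such that:

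(a) For the balanced regret, every single-stage learner has risk at least $K\Phi/1000$.

(b) For one scalar target, both re-weighting and logit adjustment have risk at least $K/1000$ times that of $\hat\theta_{1/\varepsilon^2}$.

### 5.3 Consequences for Loss Design

**(In1) How should weights and offsets be combined?** Among classes with $N_y\gg m$, Eq. (2) gives $\alpha_y$ nearly proportional to $1/N_y$ and nearly equal offsets. Among classes with $N_y\ll m$, it gives nearly equal weights and $\Delta_y\approx\log(N_y/m)$. Thus the head is corrected by re-weighting and the tail by logit adjustment. By Thm. 3(b), using either correction alone can cost a factor of order $\rho^{1/4}$.

**(In2) Is multiplicative adjustment needed?** In this regime it can gain at most a constant factor, since Thms. 1 and 2 are attained with $\boldsymbol\beta=\mathbf 1$. This does not conflict with its role for interpolating models [5], which lie outside our setting.

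**(In3) Why change the loss during training?** Some directions can be learned from plentiful majority samples with little extrapolation, and they call for a large $t$. In other directions, the same samples amplify the approximation error, and a small $t$ is needed. A loss sees only logits and labels, so it cannot always tell these directions apart. A multi-stage method can.

## 6 Methodology

Alg. 1, *Directional DRW*, trains with increasingly strong re-weighting and reads off each direction at its own stage.

> **Algorithm 1: Directional Deferred Re-Weighting (DDRW)**
>
> **Input:** the training set, the model and $\varepsilon$.
>
> 1. Compute the pilot $\tilde\theta=\hat\theta_0$.
> 2. Define $\hat P_y(dx)=\operatorname{softmax}(f_{\tilde\theta}(x))_y\sum_{y'}\hat D_{y'}(dx)$.
> 3. Evaluate (3) with $(\hat P,\tilde\theta)$ in place of $(P,\theta_P)$. Use $\hat M=\hat H^{1/2}$ for the balanced regret, and $\hat M=M$ for a given target.
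> 4. Solve (7) to obtain a frame $(\hat t_j,\hat e_j)$ with $\hat t_1\ge\dots\ge\hat t_k$.
> 5. For $j=1,\dots,k$, train with $L_{\hat t_j}$ and record $z_j=\hat e_j^\top\hat M\hat\theta_{\hat t_j}$.
> 6. Return the point $\theta$ nearest to $\tilde\theta$ with $\hat e_j^\top\hat M\theta=z_j$ for all $j$.
>
> If a step is undefined or the result lies outside $\Theta$, return $\tilde\theta$.

The order of the stages does not affect the guarantee. Unlike ordinary DRW, the algorithm retains the earlier stages explicitly. It may use $k$ stages, but far fewer already give most of the gain.

**Theorem 4 (Few stages).** Under Asm. 1, for every $n\ge1$, a data-dependent matrix-weighted average of $n$ solutions $\hat\theta_t$ has risk at most $6n\,k^{1/(2n)}\Phi$. The weights are computed from Steps 1–4 of Alg. 1. For $n=1$, the learner is simply $\hat\theta_t$ with $t=\sqrt k/\varepsilon^2$.

Together with Thms. 2 and 3, this shows that the worst-case price of a single stage is $\Theta(\sqrt d)$. Two stages have price $O(d^{1/4})$, and $\lceil\log d\rceil$ stages have price $O(\log d)$.

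## 7 Conclusion and Future Work

For regular models that are approximately correct, a one-parameter family of VS losses suffices for minimax imbalanced learning up to small universal constants. One member suffices for any single prediction. The balanced regret can require several members, applied to different directions.

The results are asymptotic, with $d$, $C$ and $\pi$ fixed. They do not cover interpolating networks or classes with only a few samples. They concern the balanced cross-entropy and quadratic targets, and we make no optimality claim for the zero-one error. The level $\varepsilon$ is an input; the cost of adapting to it is studied in related problems in [24]. Extending the theory in these directions and testing Alg. 1 empirically are left for future work.

## Appendix A: Proofs of the Single-Loss Analysis

### A.1 Proof of Lem. 1

Elements of $\mathcal U$ are orthogonal to all bounded functions of $x$ alone. Hence $\langle s_t,\phi^\top\rangle=\langle s_t,(\phi-\bar\phi_t)^\top\rangle=J_t$, which gives $\ell(\psi_{t,\xi})=\xi$.

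By Asm. 1(4), $b_y^\top\phi(x,y')$ equals $\mathbf 1[y'=y]$ plus a function of $x$. Therefore

$$\mathbb E_y\psi=b_y^\top\ell(\psi)\qquad(\psi\in\mathcal U).\tag{9}$$

Since $\langle s_0,s_0^\top\rangle=H$, we also have $B(\psi',\psi)=\langle\psi',\psi\rangle-\ell(\psi')^\top H^{-1}\ell(\psi)$. Using (9) and $1+t/\pi_y=1/w_y$,

$$B(\psi',\psi)+tV(\psi',\psi)=\sum_y\frac{\mathbb E_y[\psi'\psi]}{w_y}-\ell(\psi')^\top\Big(H^{-1}+t\sum_y\frac{b_yb_y^\top}{\pi_y}\Big)\ell(\psi).$$

For $\psi'=\psi_{t,\xi}$, the first sum equals $\xi^\top J_t^{-1}\langle\phi-\bar\phi_t,\psi\rangle=\xi^\top J_t^{-1}\ell(\psi)$. This proves (4).

If $\ell(\psi)=\xi$, then (4) shows that $\psi-\psi_{t,\xi}$ is orthogonal to $\psi_{t,\xi}$ in the positive semidefinite form $B+tV$. This proves (5). ∎

### A.2 Proof of Lem. 2

The function $\mathcal R_{D^N}$ and its first two derivatives converge uniformly to those of $\mathcal R_P$. Hence $\theta_N\to\theta_P$, and $\theta_N$ is eventually stationary. For large $N$, the regret of $\theta$ is at least $c|\theta-\theta_N|^2$ on $\Theta$, for a constant $c>0$. On shrinking neighborhoods of $\theta_P$, it equals $(1+o(1))|H^{1/2}(\theta-\theta_N)|^2/(2C)$. This justifies the interpretation of $\mathcal E_{H^{1/2}}$ in Sec. 3.

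**Part (b).** First let $\Psi=\psi$ be scalar. The functions $s_t^N$ converge uniformly to $s_t$, so $\operatorname{Var}U_N[\psi]\to V(\psi)$.

Stationarity gives $\mathbb EU_N(0)=0$. The mean is therefore unchanged if we replace $\psi$ by $r(\psi)$. Let $r^N$ be the corresponding combination of the $s_t^N$. Let $q^N$ be the softmax output at $\theta_N$, and let $p^N$ be the true balanced posterior under $D^N$. Then $\sum_yq^N_yr^N(x,y)=0$. For fixed $c\in\mathbb R$, the Gibbs variational inequality gives, at each $x$,

$$\begin{aligned}\frac c{\sqrt N}\sum_yp_y^Nr^N&\le{\rm KL}(p^N\|q^N)+\log\sum_yq_y^Ne^{cr^N/\sqrt N}\\&={\rm KL}(p^N\|q^N)+\frac{c^2}{2N}\sum_yq^N_y(r^N)^2+O(N^{-3/2}).\end{aligned}$$

Integrate against $\sum_yD_y^N$. The KL term integrates to $C\,A(D^N)$. Multiplying by $N$ yields

$$c\,\mathbb EU_N[\psi]\le\tfrac12\varepsilon^2+\tfrac12c^2B(\psi)+o(1).$$

Optimizing over $c$ of both signs gives $\limsup(\mathbb EU_N[\psi])^2\le\varepsilon^2B(\psi)$.

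For a vector $\Psi$, apply this to $e^\top\Psi$ for each unit vector $e$. Every limit point of $\mathbb EU_N[\Psi]$ then has squared norm at most $\varepsilon^2\|B(\Psi)\|_{\rm op}$, which proves (6).

**Part (a).** Fix an interval $[0,\bar t]$. Both $s_t^N$ and $\partial_ts^N_t$ are uniformly bounded and have mean zero under $q^N(x)$. The same inequality with $c=\pm1$ shows that $\mathbb E|U_N(t)|^2$ and $\mathbb E|\partial_tU_N(t)|^2$ are uniformly bounded. The claims on $U_N$ follow from

$$|U_N(t)-U_N(t')|^2\le|t-t'|\int_0^{\bar t}|\partial_tU_N|^2 .$$

The summands of the empirical objective and their Hessians are bounded and Lipschitz in $(t,\theta)$. Their averages therefore converge uniformly in probability to the population versions under $P$.

Up to a constant, the population objective is the integral, against $\sum_yw_yP_y$, of the KL divergence between the adjusted softmax outputs at $\theta_P$ and at $\theta$. Its unique minimizer is $\theta_P$, with Hessian $J_t$. Thus $\hat\theta_t\to\theta_P$ uniformly in probability. The empirical gradient at $\theta_N$ is $-U_N(t)/\sqrt N$, and Taylor expansion of the first-order condition proves (a). ∎

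### A.3 Local Perturbations

Let $\mathcal U_0=\{\psi\in\mathcal U:\ell(\psi)=0\}$.

**Lemma 4.** Let $g$ be bounded with $\mathbb E_yg=0$ for all $y$, and let $D^N_y=(1+g(\cdot,y)/\sqrt N)P_y$. Let $g^\perp$ be the orthogonal projection of $g$ onto $\mathcal U_0$. Then

$$\sqrt N(\theta_N-\theta_P)\to H^{-1}\langle g,s_0\rangle,\qquad 2CN\,A(D^N)\to\|g^\perp\|^2 .$$

*Proof.* The projection of $g$ onto $\mathcal U$ is $\tilde g=g-\sum_yq_yg(\cdot,y)$. The balanced posterior under $D^N$ is $q_y(1+\tilde g/\sqrt N+O(1/N))$. The model output at $\theta_P+h/\sqrt N$ is $q_y(1+h^\top s_0/\sqrt N+O(1/N))$. Hence $2N$ times the integrated KL divergence converges to $\|\tilde g-h^\top s_0\|^2$, uniformly for bounded $h$.

The minimizing $h$ stays bounded because $\nabla\mathcal R_{D^N}(\theta_P)=O(N^{-1/2})$. Minimizing the limit over $h$ gives both claims. ∎

### A.4 Proof of Thm. 1

Take $\psi=\psi_{t,M^\top}$ with $t=1/\varepsilon^2$. Terms of order $o_P(1)$ do not affect the truncated risk, so Lems. 1 and 2 give

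$$\mathcal E_M(\hat\theta_t)\le V(\psi)+\varepsilon^2B(\psi)=\varepsilon^2\Gamma_t.$$

For $k=1$, Eq. (7) gives $\Phi=\varepsilon^2\Gamma_t$. The factor $5/4$ thus follows from the lower bound in App. B.2.

Now consider the consistent loss with any fixed $\delta$, including $\delta=w$. The proof of Lem. 2(a) applies with $\delta$ in place of $w$. It expands the scaled error of the prediction as $U_N[\psi]+o_P(1)$, for some $\psi\in\mathcal U$ with $\ell(\psi)=M^\top$.

Choose $g=\varepsilon r(\psi)/\|r(\psi)\|$, or $g=0$ if $r(\psi)=0$. By (9) and Lem. 4, this defines an admissible sequence with $\sqrt N(\theta_N-\theta_P)\to0$. By the central limit theorem, $U_N[\psi]$ converges to a normal law with mean $\langle g,\psi\rangle=\varepsilon\sqrt{B(\psi)}$ and variance $V(\psi)$. The risk is therefore at least $V(\psi)+\varepsilon^2B(\psi)$, which is at least $\varepsilon^2\Gamma_t$ by (5). ∎

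## Appendix B: Proofs of the Minimax Analysis

### B.1 Proof of Lem. 3

**Part (a).** If $\psi\in\mathcal U$ and $V(\psi)=0$, then $\psi(x,y)=c_y$ almost everywhere. This implies $\sum_yc_yP_y=0$, so $\psi=0$ by Asm. 1(3). Thus $V$ is positive definite on $\mathcal U$.

The function $\psi_{t,\xi}$ is unchanged when $w$ is rescaled, and $(1+t)w\to\pi$ as $t\to\infty$. It therefore extends continuously to $t\in[0,\infty]$, and it is nonzero for $\xi\ne0$. By compactness, $V(\psi_{t,\xi})\ge c|\xi|^2$ for some $c>0$. For $t'>t$, Eq. (5) gives

$$\xi^\top G_{t'}\xi=(B+tV)(\psi_{t',\xi})+(t'-t)V(\psi_{t',\xi})\ge\xi^\top G_t\xi+c(t'-t)|\xi|^2 .$$

Since $G_0=0$ and $M$ has full row rank, the claim on eigenvalues follows. Each $t_j(\cdot)$ is then an increasing bijection of $(0,\infty)$, so (7) has exactly one solution.

**Part (b).** A value $t$ occurs among $t_1,\dots,t_k$ exactly $\dim\ker(\Gamma_t-\kappa I)$ times. Choose a basis of each such kernel for which the functions $\psi_j$ are $V$-orthonormal. For all $i,j$, Eq. (4) gives

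$$B(\psi_j,\psi_i)+t_jV(\psi_j,\psi_i)=e_j^\top\Gamma_{t_j}e_i=\kappa\,e_j^\top e_i.\tag{10}$$

Exchanging $i$ and $j$ and subtracting yields $(t_j-t_i)V(\psi_i,\psi_j)=0$. Thus all the $\psi_j$ are $V$-orthonormal, and (10) becomes (8). ∎

### B.2 Proof of the Lower Bound in Thm. 2

We use two published facts.

- **(F1)** [21] For $Y\sim\mathcal N(z,1)$ and $\tau>0$, some prior on $[-\tau,\tau]$ has Bayes squared-error risk at least $\frac45\frac{\tau^2}{1+\tau^2}$.
- **(F2)** [23, Chs. 6 and 9] Consider experiments indexed by $u\in\mathbb R^k$ that are locally asymptotically normal with identity information. Every uniformly bounded sequence of statistics has a subsequence that converges in law, under every $u$, to one randomized statistic of $Y\sim\mathcal N(u,I)$.

Define $g_j(x,y)=(\psi_j(x,y)-\mathbb E_y\psi_j)/\pi_y$. Then $\langle g_j,\psi\rangle=V(\psi_j,\psi)$ for all $\psi\in\mathcal U$. For $u\in\mathbb R^k$, perturb $P$ by $\sum_ju_jg_j$ as in Lem. 4.

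*Information.* The perturbations are bounded. A second-order expansion of the log-likelihood gives local asymptotic normality, with information

$$\sum_y\pi_y\mathbb E_y[g_ig_j]=V(\psi_i,\psi_j)=\mathbf 1[i=j].$$

*Approximation error.* For $\psi\in\mathcal U_0$, Eq. (4) gives $t_j\langle g_j,\psi\rangle=-\langle r(\psi_j),\psi\rangle$. Hence $g_j^\perp=-r(\psi_j)/t_j$. By Lem. 4, the sequence is admissible whenever

$$u^\top Qu\le\varepsilon^2,\qquad Q:=T^{-1}RT^{-1}.$$

*Target.* For $e\in\mathbb R^k$, apply (4) to $\psi=\psi_{0,M^\top e}$, which has $r(\psi)=0$. This gives

$$e^\top MH^{-1}\langle g_j,s_0\rangle=V(\psi_j,\psi)=\kappa\,e^\top e_j/t_j.$$

By Lem. 4, $\sqrt NM(\theta_N-\theta_P)\to Fu$, where $F=\kappa ET^{-1}$. By (8) and (7),

$$\|F\|_{\rm F}^2=\kappa\operatorname{tr}\big(T^{-1}(R+T)T^{-1}\big)=\kappa(\operatorname{tr}Q+\varepsilon^2).$$

Choose an orthogonal matrix $O$ that diagonalizes $Q$, and let $\tau^2=\varepsilon^2/\operatorname{tr}Q$. Every $u=Oz$ with $z\in[-\tau,\tau]^k$ is admissible.

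Given a learner, project $\sqrt NM(\hat\theta-\theta_P)$ onto the compact convex set $FO[-\tau,\tau]^k$. This cannot increase its distance to any limiting target, and it makes the truncation inactive for large $\Lambda$. By (F2), $\mathcal E_M(\hat\theta)$ is at least the minimax risk of estimating $FOz$ from $Y\sim\mathcal N(z,I)$ over the cube.

Give the coordinates of $z$ independent priors from (F1). The posterior covariance is diagonal, so the Bayes risk is at least

$$\frac45\,\frac{\tau^2}{1+\tau^2}\,\|FO\|_{\rm F}^2=\frac45\,\frac{\varepsilon^2}{\operatorname{tr}Q+\varepsilon^2}\,\kappa(\operatorname{tr}Q+\varepsilon^2)=\frac45\Phi .$$

If $Q=0$, every $\tau$ is allowed, and letting $\tau\to\infty$ gives the same bound. ∎

### B.3 Proof of the Upper Bound in Thm. 2

**The population frame.** Let $\Psi^*=E^{-\top}(\psi_1,\dots,\psi_k)^\top$. Then $\ell(e^\top\Psi^*)=M^\top e$ for all $e\in\mathbb R^k$. Since $R\succeq0$ and $T\succ0$, Eq. (8) gives

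$$\operatorname{tr}V(\Psi^*)=\kappa\operatorname{tr}(R+T)^{-1}\le\kappa\operatorname{tr}T^{-1}=\Phi,\qquad B(\Psi^*)=E^{-\top}RE^{-1}\preceq\kappa I.\tag{11}$$

By (6), $\limsup\mathbb E|U_N[\Psi^*]|^2\le2\Phi$.

The vector $U_N[\Psi^*]$ does not depend on the choice of frame. Indeed, it is the unique $z$ such that $e^\top(z-MJ_t^{-1}U_N(t))=0$ for all $t$ and all $e\in\ker(\Gamma_t-\kappa I)$.

**The empirical frame.** With probability tending to one, $\tilde\theta$ is interior. Its first-order condition along $b_y$ then says that $\hat P_y$ has total mass one.

By the uniform law of large numbers, the plug-in versions of $J_t$, $\Gamma_t$ and $V(\psi_{t,\xi},\psi_{t',\xi'})$ converge in probability, uniformly on compact sets. The Gram matrix of $q_1,\dots,q_C$ also converges, so the $\hat P_y$ are linearly independent with probability tending to one. The proofs of Lems. 1 and 3 therefore apply to $(\hat P,\tilde\theta)$.

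Strict monotonicity in Lem. 3(a) gives $\hat\kappa\to\kappa$ and $\hat t_j\to t_j$ in probability. The normalization in Lem. 3(b) keeps the $\hat e_j$ bounded. The equations defining a frame pass to limits, so the distance from the empirical frame to the compact set of population frames is $o_P(1)$. By (8), $E^{-1}$ is bounded on that set. Lem. 2(a) now gives

$$\sqrt N\hat M(\hat\theta_{\rm DDRW}-\theta_N)=\hat E^{-\top}\Big(\hat e_j^\top\hat M\sqrt N(\hat\theta_{\hat t_j}-\theta_N)\Big)_{j\le k}=U_N[\Psi^*]+o_P(1).$$

The point in Step 6 is within $O_P(N^{-1/2})$ of $\theta_N$. It thus lies in $\Theta$ with probability tending to one, and $\hat M$ can be replaced by $M$. ∎

**Proof of Remark 2.** Let $\Psi_t=MJ_t^{-1}s_t$. By (7), $\Phi=\sum_j\kappa/t_j$, and $\kappa/t_j$ is the $j$-th eigenvalue of $\Gamma_{t_j}/t_j$. The matrix $\Gamma_t/t=V(\Psi_t)+B(\Psi_t)/t$ is nonincreasing in $t$ by (5). As $\varepsilon$ grows, $\kappa$ and all $t_j$ decrease from $\infty$ to $0$, so $\Phi$ is nondecreasing. The two limits follow because $B(\Psi_t)$ is bounded and is $O(t^2)$ near zero.

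If the algorithm uses $c\,\varepsilon^2$ and the corresponding level $\kappa'$, then (6) and (11) bound its risk by $\kappa'(c+1)\varepsilon^2$. For $c\ge1$, use $\kappa'\le\kappa$. For $c\le1$, use $\kappa'c\,\varepsilon^2\le\Phi$. ∎

### B.4 Proof of Thm. 3

**Construction.** Let $\pi_2=1/(3K^4)$, $\pi_1=1-\pi_2$ and $\varepsilon^2=v:=2K^2$. The input space is finite. For a point $x$ with class-conditional masses $p_1,p_2$, put

$$a(x)=\frac{p_1p_2}{p_1+p_2},\qquad\sigma^2(x)=\frac{q_2}{\pi_1}+\frac{q_1}{\pi_2},\qquad\text{so that}\quad\frac{\sigma^2}a=\frac1{\pi_1p_1}+\frac1{\pi_2p_2}.$$

As $q_1$ ranges over $(0,1)$, $\sigma^2$ ranges over $(1/\pi_1,3K^4)$. We can thus define three posterior levels, *low*, *mid* and *high*, by $\sigma^2=v/K^2$, $v$ and $vK^2$. The level and the value of $a$ determine both masses of a point. The points are arranged in blocks with the following values of $a$.

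| Block type | Copies | high point | mid point | low point |
|---|---|---|---|---|
| I | $K^2$ | none | $\eta$ | $\eta/K$ |
| II | $1$ | $\eta$ | $\eta/K$ | $\eta/K^2$ |

One further block consists of a single *anchor* point carrying all remaining mass. Choose $\eta>0$ so small that the anchor has $p_1,p_2\ge\frac12$ and $a\sum_y\frac{1-p_y}{\pi_yp_y}\le v$.

For $x$ in block $j$, let $f_\theta(x)=(0,\ \log(p_2/p_1)+\theta_j)$, with $\Theta=[-1,1]^d$. Asm. 1 holds with $\theta_P=0$ and $b_2=-b_1=\mathbf 1$. Moreover, $H=\operatorname{diag}(a_j)$, where $a_j$ is the sum of $a(x)$ over block $j$.

Let $z(x)/\sqrt N$ be the change of the log-odds at $x$ from $P$ to $D^N$. Expanding the KL divergence gives

$$2CN\,A(D^N)=(1+o(1))\sum_j\sum_{x\in\text{block }j}a(x)\big(z(x)-\sqrt N\theta_{N,j}\big)^2.\tag{12}$$

For bounded $z$, we have $\sqrt N\theta_{N,j}=\bar z_j+o(1)$, where $\bar z_j$ is the $a$-weighted mean of $z$ on block $j$.

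**A good learner.** Estimate $\theta_j$ from the empirical log-odds at a single point $x_j$. Use the low point in type I blocks, the mid point in the type II block, and the anchor in its block.

By the delta method, the scaled asymptotic variance is $\sum_y\frac{1-p_y}{\pi_yp_y}\le\sigma^2(x_j)/a(x_j)$. After weighting by $a_j$, the type I blocks contribute at most $(K+1)v$ in total. The type II block contributes at most $(K+2)v$, and the anchor at most $v$. By (12), the total squared bias is at most $\varepsilon^2\max_ja_j/a(x_j)\le(K+2)v$.

The balanced regret of this learner is thus at most $(3K+6)v\le6Kv$. By Thm. 2,

$$\Phi\le7.5\,Kv.\tag{13}$$

The same bound holds for the scalar target $\sqrt{a_j}\,\theta_j$ of the type II block.

**Single-stage learners perform linear tests.** The training objective is convex and separates over blocks. Hence $\hat\theta_j>0$ exactly when its right derivative in $\theta_j$ at zero is negative. Up to a deterministic constant, this derivative is

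$$W_j=\sum_{x\in\text{block }j}\sum_yc(x,y)\,n(x,y).$$

Here $n(x,y)$ counts samples, and $c(x,y)$ is the right derivative of the loss in the second logit at $f_0(x)$. The coefficient $c(x,y)$ depends on $x$ only through its level. Put

$$\omega(x)=\frac{c(x,2)-c(x,1)}{\sigma^2(x)},\qquad\lambda(x)=a(x)\,\omega(x).$$

Given a bounded $z$ on the non-anchor points, increase $p_2$ by $az/(\sigma^2\pi_2\sqrt N)$ and decrease $p_1$ by $az/(\sigma^2\pi_1\sqrt N)$. Let the anchor absorb the changes. The log-odds move by $(z+o(1))/\sqrt N$, and the mean of $W_j/\sqrt N$ moves by $\sum_x\lambda(x)z(x)$.

A non-anchor block has mass at most $\frac12$ in each class. Two applications of the Cauchy–Schwarz inequality therefore give

$$\operatorname{Var}_P\frac{W_j}{\sqrt N}\ge\frac12\sum_{x,y}\pi_yp_y(x)c(x,y)^2\ge\frac12\sum_x\frac{\lambda(x)^2\sigma^2(x)}{a(x)},\tag{14}$$

where the sums run over block $j$.

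Suppose that the mean shift is at most one standard deviation. Rescale the coefficients of the block to unit norm and pass to a subsequence on which they converge. Under the perturbations $z$ and $-z$, $W_j$ is then asymptotically normal, with means at most two standard deviations apart. Consequently, for large $N$,

$$\mathbb P_{z}(\hat\theta_j\le0)+\mathbb P_{-z}(\hat\theta_j>0)\ge0.3.\tag{15}$$

If all coefficients vanish, the event $\{\hat\theta_j>0\}$ is deterministic and (15) is immediate. When $\bar z_j>0$, each event in (15) contributes at least $a_j\bar z_j^2-o(1)$ to the scaled error.

One of the following cases holds along a subsequence. For all other $N$, take $D^N=P$.

*Case 1: $|\omega_{\rm low}|\le K|\omega_{\rm mid}|$.* In each type I block, $|\lambda_{\rm low}|\le|\lambda_{\rm mid}|$. Set $z=h:=\sqrt{v/(8\eta)}$ on all type I blocks and $z=0$ on the type II block. Both signs are admissible by (12).

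The mean shift is at most $2h|\lambda_{\rm mid}|$, which is at most one standard deviation by (14). Summing (15) over the $K^2$ blocks shows that one sign has risk at least $0.15K^2\eta h^2=0.15K^2v/8$.

*Case 2: $|\omega_{\rm low}|>K|\omega_{\rm mid}|$.* In the type II block, $|\lambda_{\rm mid}|<|\lambda_{\rm low}|$. Let $h=\sqrt{K^2v/(8\eta)}$. On this block set

$$z_{\rm high}=z_{\rm mid}=h,\qquad z_{\rm low}=-h\,\lambda_{\rm mid}/\lambda_{\rm low},$$

and set $z=0$ on the type I blocks. The quantity in (12) is at most $(\eta/K^2)(2h)^2+o(1)=v/2+o(1)$, so both signs are admissible.

The mean shift is $h\lambda_{\rm high}$, while (14) bounds the standard deviation below by $2h|\lambda_{\rm high}|$. Also $a_j\bar z_j\ge\eta h$ and $a_j\le2\eta$, so $a_j\bar z_j^2\ge\eta h^2/2$. One sign therefore has risk at least $0.15K^2v/16$.

In both cases the risk is at least $K^2v/110$. Together with (13), this proves (a).

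For (b), use the scalar target of the type II block. Logit adjustment has $\omega\propto1/\sigma^2$, so Case 2 applies. Re-weighting has constant $\omega$. For it, take $z\equiv h$ on the type II block, with $h$ as in Case 2. The mean shift is at most $2h|\lambda_{\rm high}|$, so the same lower bound holds. By Thm. 1, the risk of $\hat\theta_{1/\varepsilon^2}$ equals $\Phi$, and (13) completes the proof. ∎

### B.5 Proof of Thm. 4

Let $\Sigma=V(\Psi^*)=(EE^\top)^{-1}$. The matrices $E$ of two frames differ by an orthogonal factor on the right, so $\Sigma$ does not depend on the frame. By App. B.3, the plug-in estimates $\hat\Sigma$ and $\hat\Phi$ are consistent. Eqs. (5) and (11) give, for every $t$,

$$B(\Psi_t)+tV(\Psi_t)=\Gamma_t\preceq B(\Psi^*)+t\Sigma\preceq\kappa I+t\Sigma.\tag{16}$$

Let $\gamma=k^{1/n}$ and $t^{(i)}=\gamma^{i-1/2}/\varepsilon^2$ for $i=1,\dots,n$. Cover $[0,1]$ by the intervals $I_i=(\gamma^{-i}/2,\ 2\gamma^{1-i})$ for $i<n$ and $I_n=[0,\ 2\gamma^{1-n})$. Choose a continuous partition of unity $\chi_1,\dots,\chi_n$ subordinate to this cover. Define the learner by

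$$\hat M\hat\theta=\sum_{i=1}^n\chi_i(\hat\Sigma/\hat\Phi)\,\hat M\hat\theta_{t^{(i)}},$$

solved as in Step 6 of Alg. 1. For $n=1$, take $\hat\theta=\hat\theta_{t^{(1)}}$.

Let $\Pi_i$ be the spectral projector of $\Sigma/\Phi$ onto $I_i$. Jensen's inequality in an eigenbasis of $\Sigma$ gives $|\sum_i\chi_i(\Sigma/\Phi)z_i|^2\le\sum_i|\Pi_iz_i|^2$ for all vectors $z_i$. By Lem. 2, the risk is at most

$$\sum_i\Big[\operatorname{tr}V(\Pi_i\Psi_{t^{(i)}})+\varepsilon^2\|B(\Pi_i\Psi_{t^{(i)}})\|_{\rm op}\Big].$$

Since $\operatorname{tr}\Sigma\le\Phi$ and $k=\gamma^n$, we have $\operatorname{rank}\Pi_i\le2\gamma^i$. Also $\|\Pi_i\Sigma\|_{\rm op}\le2\gamma^{1-i}\Phi$. By (16), the $i$-th summand is at most

$$\Big(\frac{2\kappa\gamma^i}{t^{(i)}}+\Phi\Big)+\varepsilon^2\big(\kappa+2t^{(i)}\gamma^{1-i}\Phi\big)=(2+4\sqrt\gamma)\,\Phi\le6\sqrt\gamma\,\Phi .$$

Summing over $i$ proves the theorem. ∎
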